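# A Single-Draw Characterization of the Conditional Information Density

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hellström and Durisi (2020) bounded the generalization error of a single output of a learning algorithm by its conditional information density given a supersample. We determine what this random variable measures. For every algorithm and data distribution, it agrees, up to absolute constant factors and exponentially decaying deviations, with an explicit function of the output and the training data alone. This function sets aside the best subset of the training samples, pays one bit for each, and charges an ordinary information density, averaged with a Rényi divergence, for the rest. With $k$ candidates per training sample, the factors tend to one as $k$ grows, uniformly in the algorithm, the distribution, and the sample size. It follows that a tail bound on the conditional information density is necessary and sufficient for all tests that tolerate a few fixed samples to remain valid after selection. We also obtain single-draw bounds for non-additive statistics and unbounded losses, and a post-selection guarantee for approximately private algorithms in a regime where max-information bounds are vacuous.

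## I. Introduction

A randomized learning algorithm maps $n$ independent samples $\mathbf Z=(Z_1,\dots,Z_n)$ from $P_Z$ to a hypothesis $W$. Its generalization error can be studied on average, in the PAC-Bayesian sense, or for a single draw of $(W,\mathbf Z)$. Hellström and Durisi [1] treated all three through exponential inequalities in two settings. In the *standard setting*, their bounds depend on the information density $\imath(W,\mathbf Z)$. In the conditional mutual information (*CMI*) *setting* of Steinke and Zakynthinou [2], a random selector $\mathbf S$ picks the training data from a supersample $\tilde{\mathbf Z}$, and the bounds depend on $\imath(W,\mathbf S|\tilde{\mathbf Z})$.

The first density has a known operational meaning. Its tail governs how likely $(W,\mathbf Z)$ is to fall in an event that would be rare if $W$ and $\mathbf Z$ were independent. The second density is defined through unused samples and an average over $2^n$ training sets, and it can be small when the first is infinite. We ask which property of a trained model makes it small, and exactly which guarantees its tail provides.

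For a deterministic algorithm, the answer to the first question is easy to state. Keep the samples indexed by $J$, redraw the others, and let $r_J$ be the probability that retraining returns the same $W$. Then, draw by draw, the conditional information density is comparable to

$$
\min_{J\subseteq[n]}\Big\{|J|\log 2+\log\frac1{r_J}\Big\}. \tag{1}
$$

*Prior Work:* The CMI is small for compression schemes, for differentially private algorithms, and for suitable empirical risk minimizers [2], [4]. It never exceeds the mutual information, and for finite hypothesis spaces it tends to the mutual information as the supersample grows [3]. Likewise, conditional maximal leakage never exceeds maximal leakage [1]. Recent work gives sharper changes of measure [5], other supersample designs [6], and optimal evaluated CMI for VC classes [7]. These results bound conditional information measures from above or use them as sufficient conditions. We know of no earlier converse at the level of the density. Such a converse needs more than control of the mean, which yields only polynomial tails [2].

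In the standard setting, tails of the information density underlie approximate max-information [8]. Rogers *et al.* [9] used it to correct hypothesis tests chosen by private algorithms.

Several of our ingredients have precedents. Setting aside part of the data is the idea behind sample compression [10], [11], data-dependent priors [12], and presampling in cryptography [13]. Lemma 2 below is a weighted form of the global hypercontractivity of Keevash, Lifshitz, Long, and Minzer [14], sharpened by Keller, Lifshitz, and Marcus [15]. We prove the operator form that we need. The ratio $h/Th$ used in Theorem 1 comes from Donsker and Varadhan [16].

*Contributions:* We extend (1) to randomized algorithms and call the result the *trimmed information density*. Our main result, Theorem 2, compares it with the conditional information density through two exponential inequalities, one in each direction. No absolute continuity is assumed. Theorem 3 then identifies the class of post-selection guarantees for which a tail bound on the conditional information density is necessary and sufficient. As consequences, we obtain converses for the conditional $\alpha$-mutual information and the conditional maximal leakage, and we show that the two settings are equivalent for purely private algorithms. Finally, Theorem 4 bounds the tail for approximately private algorithms.

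## II. Preliminaries

*Standard and CMI Settings:* The spaces $\mathcal Z$ and $\mathcal W$ are standard Borel, and $\log$ is the natural logarithm. Fix $k\ge2$. The supersample $\tilde{\mathbf Z}$ is an $n\times k$ array of independent samples from $P_Z$, and $\mathbf S$ is independent of it and uniform on $[k]^n$. The training data $\mathbf Z=\tilde{\mathbf Z}(\mathbf S)$ has entries $\tilde Z_{i,S_i}$, and $W\sim P_{W|\mathbf Z}$. The setting of [1], [2] is $k=2$.

For $J\subseteq[n]$, the operator $\mathsf E_J$ holds $w$ and $\mathbf z_J$ fixed and averages over the other samples:

$$
\mathsf E_JF(w,\mathbf z)=\int F(w,\mathbf z_J,\mathbf z'_{J^c})\,\mathrm dP_Z^{J^c}(\mathbf z'_{J^c}).
$$

*Information Measures:* We abbreviate the conditional information density as

$$
\imath_{\mathrm c}=\imath(W,\mathbf S|\tilde{\mathbf Z})=\log\frac{\mathrm dP_{W\tilde{\mathbf Z}\mathbf S}}{\mathrm d(P_{W\tilde{\mathbf Z}}P_{\mathbf S})}.
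$$

Its mean is the CMI $I(W;\mathbf S|\tilde{\mathbf Z})$.

Let $\mu=P_{W\mathbf Z}$ and $\mu^J=P_{W\mathbf Z_J}P_Z^{J^c}$. Let $f_J$ be the density of the absolutely continuous part of $\mu$ with respect to $\mu^J$, set to $+\infty$ on a $\mu^J$-null set carrying the singular part. We have $\mathsf E_Jf_J\le1$ for almost every $(w,\mathbf z_J)$. By setting $f_J=0$ on the exceptional set, we make this hold everywhere. For $\theta\in(0,1)$, put

$$
\imath_J=\log f_J(W,\mathbf Z),\qquad
\Delta_J=\frac{1}{\theta-1}\log\mathsf E_J[f_J^\theta](W,\mathbf Z).
$$

Thus $\imath_J$ is the information density between $W$ and $\mathbf Z_{J^c}$ given $\mathbf Z_J$. The term $\Delta_J\in[0,\infty]$ is the Rényi divergence of order $\theta$ between $P_{\mathbf Z_{J^c}|W\mathbf Z_J}$ and $P_Z^{J^c}$. The *trimmed information density* is

$$
\tau=\min_{J\subseteq[n]}\big\{|J|\log k+\theta\,\imath_J+(1-\theta)\Delta_J\big\}. \tag{2}
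$$

It involves no supersample, and the minimizing set may depend on $(W,\mathbf Z)$. The choice $J=[n]$ gives $\tau\le n\log k$.

If $W=A(\mathbf Z)$ is deterministic, let $r_J=\mathsf E_J1\{A(\mathbf z)=w\}$. Then $f_J$ equals $1/r_J$ on $\{A(\mathbf z)=w\}$ and vanishes elsewhere. Hence $\imath_J=\Delta_J=\log(1/r_J)$, and (2) reduces to (1) for $k=2$.

For example, let $W$ be the smallest of $n$ uniform samples on $[0,1]$. The ordinary information density is infinite. Keeping the smallest sample gives $\tau\le\log2-(n-1)\log(1-W)$, and the last term is an exponential random variable with mean less than one.

*Useful Results:* Call $\theta$ *admissible* for $k$ if

$$
k^{-(1-\theta)/\theta}+(1-\theta)^{(1-\theta)/\theta}\le1. \tag{3}
$$

The value $\theta=1/2$ is admissible for $k=2$. For $k\ge2000$, the value $\theta=1/(1+\eta)$ with $\eta=\log\log k/\log k$ is admissible. Indeed, $1-\theta\le\eta\le1/e$ gives $(1-\theta)^\eta\le e^{-\eta}\le1-\eta/2$, while $k^{-\eta}=1/\log k\le\eta/2$.

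**Lemma 1 (Maximal inequality).** *Let $\theta$ be admissible for $k$, and let $r=1/\theta$. Every bounded measurable $g\ge0$ on $\mathcal Z^n$ satisfies*

$$
\mathbb E\Big[\max_J k^{-(r-1)|J|}(\mathsf E_Jg)^r\Big]\le\mathbb E[g^r].
$$

*Proof:* For $x\ge0$, convexity gives $1\le x^r-r(x-1)$. The function $r(x-1)/x^r$ has maximum $(1-\theta)^{r-1}$, attained at $x=r/(r-1)$. By (3),

$$
\max\{1,k^{-(r-1)}x^r\}\le x^r-r(x-1). \tag{4}
$$

Define $M_ig=\max\{\mathsf E_{[n]\setminus\{i\}}g,\;k^{-(1-\theta)}g\}$. Apply (4) to $x=g/\mathsf E_{[n]\setminus\{i\}}g$ wherever the denominator is positive, and average over $z_i$. The linear term vanishes, so $\|M_ig\|_r\le\|g\|_r$. By monotonicity, $M_1\cdots M_ng\ge k^{-(1-\theta)|J|}\mathsf E_Jg$ for every $J$. The claim follows. ∎

For $\kappa\ge1$, call a measurable $F\ge0$ *$\kappa$-spread* if

$$
\mathsf E_JF\le\kappa^{|J|}\quad\text{everywhere, for all }J\subseteq[n]. \tag{5}
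$$

In particular, $F$ has mean at most one and $F\le\kappa^n$.

On any product of probability spaces, write $u=\sum_Uu_U$ for the orthogonal Efron–Stein decomposition of $u\in L^2$ [17, Ch. 8]. The component $u_U$ depends only on the coordinates in $U$ and has mean zero in each of them. For $a>0$, set $T_au=\sum_Ua^{|U|}u_U$. When $a\le1$, this is the Markov operator that keeps each coordinate with probability $a$ and redraws it otherwise. We identify a bounded function with its multiplication operator, and write $\preceq$ for the order on self-adjoint operators. For bounded $G\ge0$,

$$
G\preceq T_K\iff\|G^{1/2}T_{1/K}G^{1/2}\|\le1, \tag{6}
$$

because both sides say that $\|G^{1/2}T_K^{-1/2}\|\le1$.

**Lemma 2 (Weighted hypercontractivity).** *Let $\beta_m=1-2^{-m}$, $K_0=1$, and $K_m=2K_{m-1}+\kappa^{\beta_m}$. On every finite product of probability spaces, every $\kappa$-spread $F$ satisfies $F^{\beta_m}\preceq T_{K_m}$ for all $m\ge0$.*

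*Proof:* We use induction on $m$. The case $m=0$ reads $1\preceq T_1$. Let $m\ge1$, $K=K_{m-1}$, and $G=F^{\beta_m}$.

Fix $B\subseteq[n]$ and $\mathbf z_B$. The function $H=\kappa^{-|B|}F(\mathbf z_B,\cdot)$ is $\kappa$-spread in the remaining coordinates. Since $H^{\beta_m}=H^{\beta_{m-1}/2}H^{1/2}$, the induction hypothesis and (6) give

$$
\langle H^{\beta_m},T_{1/K}H^{\beta_m}\rangle\le\mathbb E[H]\le1.
$$

Let $\gamma_U$ be the norm of the Efron–Stein component of $G(\mathbf z_B,\cdot)$ indexed by $U\subseteq B^c$. We have shown that

$$
\sum_{U\subseteq B^c}K^{-|U|}\gamma_U^2\le\kappa^{2\beta_m|B|}. \tag{7}
$$

For $u\in L^2$, expand

$$
\mathbb E[Gu^2]=\sum_{A,B,C}\mathbb E[G\,u_{A\cup B}\,u_{C\cup B}],
$$

where $A,B,C$ range over pairwise disjoint sets. With $B$ and $\mathbf z_B$ fixed, put $a_A=\|u_{A\cup B}(\mathbf z_B,\cdot)\|_2$. The factors $u_{A\cup B}$ and $u_{C\cup B}$ now depend on disjoint coordinates. Their product has norm $a_Aa_C$ and has mean zero in each coordinate of $A\cup C$. Its inner product with $G(\mathbf z_B,\cdot)$ is therefore at most $\gamma_{A\cup C}a_Aa_C$.

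Each $U$ has $2^{|U|}$ ordered partitions $(A,C)$. By the Cauchy–Schwarz inequality and (7),

$$
\begin{aligned}
\sum_{A,C}\gamma_{A\cup C}a_Aa_C
&\le\Big(\sum_{A,C}(2K)^{-|A\cup C|}\gamma_{A\cup C}^2\Big)^{1/2}\Big(\sum_{A,C}(2K)^{|A|+|C|}a_A^2a_C^2\Big)^{1/2}\\
&\le\kappa^{\beta_m|B|}\sum_{A\subseteq B^c}(2K)^{|A|}a_A^2 .
\end{aligned}
$$

Integrating over $\mathbf z_B$ and summing over $B$, we obtain

$$
\mathbb E[Gu^2]\le\sum_U(\kappa^{\beta_m}+2K)^{|U|}\|u_U\|_2^2=\langle u,T_{K_m}u\rangle. \qquad∎
$$

Call $\beta>0$ *admissible* for $(\kappa,k)$ if $\beta\le\beta_m\min\{1,\log k/\log K_m\}$ for some $m\ge1$. The Löwner–Heinz inequality states that $0\preceq X\preceq Y$ implies $X^s\preceq Y^s$ for $s\in(0,1]$ [18]. Taking $s=\beta/\beta_m$ in Lemma 2, we find that every $\kappa$-spread $F$ satisfies $F^\beta\preceq T_{K_m^s}\preceq T_k$. By (6),

$$
\|F^{\beta/2}T_{1/k}F^{\beta/2}\|\le1. \tag{8}
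$$

We use two choices of $\beta$.

- With $m=1$, the value $\beta=1/(2\log_2(2+\sqrt\kappa))$ is admissible for $(\kappa,2)$. In particular, $\beta=1/3.6$ is admissible for $(2,2)$.
- For $k\ge8$, the value $\beta=1-2/\log k$ is admissible for $(k,k)$. To see this, choose $m$ with $\frac12\log k<2^m\le\log k$, and let $y=k^{-2^{-m}}\le1/e$. Solving the recursion gives $K_m/k=\sum_{l=0}^m2^ly^{2^l}\le\sum_{j\ge1}je^{-j}<1$.

## III. Comparison of the Standard and CMI Settings

We begin with an exponential inequality for the CMI setting. Its hypothesis concerns only a fixed $w$ and fresh data.

**Theorem 1.** *Let $F(w,\mathbf z)$ be jointly measurable and $\kappa$-spread for every $w$. Let $\beta$ be admissible for $(\kappa,k)$. Then every learning algorithm satisfies*

$$
\mathbb E\big[F(W,\mathbf Z)^{\beta/2}e^{-\imath_{\mathrm c}/2}\big]\le1. \tag{9}
$$

*Proof:* Let $T=T_{1/k}$ act pointwise, as a Markov kernel in $\mathbf z$. For $\rho\in(0,1)$, define the jointly measurable function

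$$
h=\sum_{t\ge0}\rho^t(F^\beta T)^t1 .
$$

Then $h\ge1$ and $h\ge\rho F^\beta Th$.

We first show that $h$ is bounded everywhere. An almost-everywhere bound would not suffice, since $P_{\mathbf Z|W}$ may be singular. Fix $(w,\mathbf z^\circ)$ and $\xi\in(0,1)$. Give coordinate $i$ the law $(1-\xi)P_Z+\xi\delta_{z_i^\circ}$, and let $T'$ be the corresponding version of $T$.

Expanding this product law and using (5) shows that $F'=F(w,\cdot)/(1+\xi\kappa)^n$ is $\kappa$-spread under it. By (8) and $F'\le\kappa^n$, the function $(F'^\beta T')^t1$ has $L^2$ norm at most $\kappa^n$. The point $\mathbf z^\circ$ has mass at least $\xi^n$, and $T\le(1-\xi)^{-n}T'$ on nonnegative functions. Hence

$$
(F^\beta T)^t1(w,\mathbf z^\circ)\le\Big(\frac{1+\xi\kappa}{1-\xi}\Big)^{nt}\kappa^n\xi^{-n/2}.
$$

For sufficiently small $\xi$, the series defining $h$ thus converges uniformly.

Now let $\bar h=k^{-n}\sum_{\mathbf s}h(W,\tilde{\mathbf Z}(\mathbf s))$, and evaluate $h$ and $Th$ at $(W,\mathbf Z)$. A change of measure gives

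$$
\mathbb E\big[e^{-\imath_{\mathrm c}}h/\bar h\big]\le\mathbb E_{P_{W\tilde{\mathbf Z}}P_{\mathbf S}}\big[h/\bar h\big]=1.
$$

Given $(W,\mathbf Z,\mathbf S)$, the unselected entries of $\tilde{\mathbf Z}$ are independent with law $P_Z$. A uniform $\mathbf s$ agrees with $\mathbf S$ in each row independently with probability $1/k$. Therefore $\mathbb E[\bar h\mid W,\mathbf Z,\mathbf S]=Th$, and so $\mathbb E[\bar h/Th]=1$. By the Cauchy–Schwarz inequality,

$$
\mathbb E\big[e^{-\imath_{\mathrm c}/2}(h/Th)^{1/2}\big]\le1.
$$

We conclude by using $h/Th\ge\rho F^\beta$ and letting $\rho\uparrow1$. ∎

We can now prove the main result.

**Theorem 2.** *Let $\theta$ be admissible for $k$, and let $\beta$ be admissible for $(k,k)$. For every $n$, every $P_Z$, and every learning algorithm,*

$$
\mathbb E\Big[\exp\Big(\imath_{\mathrm c}-\frac\tau\theta\Big)\Big]\le1 \tag{10}
$$

*and*

$$
\mathbb E\Big[\exp\Big(\frac{\beta\tau-\imath_{\mathrm c}}2\Big)\Big]\le1. \tag{11}
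$$

*For $k=2$, one may take $\theta=1/2$ and $\beta=1/3.6$. For $k\ge2000$, one may take $1/\theta=1+\log\log k/\log k$ and $\beta=1-2/\log k$.*

*Proof:* Let $G_J=f_J^\theta/\mathsf E_J[f_J^\theta]$, with $0/0=0$ and $a/0=\infty$ for $a>0$. Then $\mathsf E_JG_J\le1$ everywhere. Consequently,

$$
F^\star=\min_Jk^{|J|}G_J \tag{12}
$$

is $k$-spread. Since $F^\star(W,\mathbf Z)=e^\tau$ almost surely, Theorem 1 gives (11).

To prove (10), assume first that $\mathcal W$ is finite. Write $p(w|\mathbf z)$ for the algorithm, and set $g=p^\theta$ and $r=1/\theta$. Almost surely, $f_J=p/\mathsf E_Jp$ and $G_J=g/\mathsf E_Jg$, so

$$
p(W|\mathbf Z)\,e^{-\tau/\theta}=\max_Jk^{-r|J|}(\mathsf E_Jg)^r(W,\mathbf Z). \tag{13}
$$

Define

$$
v=\max_Jk^{-(r-1)|J|}(\mathsf E_Jg)^r,\qquad
Q(w|\tilde{\mathbf z})=k^{-n}\sum_{\mathbf s}v(w,\tilde{\mathbf z}(\mathbf s)).
$$

By Lemma 1, $\sum_w\mathbb E[Q(w|\tilde{\mathbf Z})]\le\sum_w\mathbb E[p(w|\mathbf Z)]=1$. For each $J$, a fraction $k^{-|J|}$ of the selectors agree with $\mathbf S$ on $J$, and $\mathsf E_Jg$ takes the same value on all of them. Hence $Q(W|\tilde{\mathbf Z})$ is at least (13). Since $e^{\imath_{\mathrm c}}=p(W|\mathbf Z)/P_{W|\tilde{\mathbf Z}}(W)$,

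$$
\mathbb E\big[e^{\imath_{\mathrm c}-\tau/\theta}\big]\le\mathbb E\bigg[\frac{Q(W|\tilde{\mathbf Z})}{P_{W|\tilde{\mathbf Z}}(W)}\bigg]\le1 .
$$

For general $\mathcal W$, take successively finer finite quantizations $W^{(l)}$ that generate $\sigma(W)$, and mark the associated quantities with a superscript $l$. Martingale convergence gives $\imath_{\mathrm c}^{(l)}\to\imath_{\mathrm c}$ almost surely. Applied to densities with respect to $\mu+\mu^J$, it also gives $f_J^{(l)}\to f_J$ in $[0,\infty]$, almost everywhere under both measures.

The functions $(f_J^{(l)})^\theta$ are bounded in $L^{1/\theta}(\mu^J)$, so they converge in $L^1(\mu^J)$. Along a subsequence, $\mathsf E_J[(f_J^{(l)})^\theta]\to\mathsf E_J[f_J^\theta]$ almost surely for all $J$. These denominators are at most one, and $f_J(W,\mathbf Z)>0$ almost surely. Thus $\tau^{(l)}\to\tau$ along the subsequence, and Fatou's lemma gives (10). ∎

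*Remark 1:* The rate at which $\beta$ approaches one is optimal. Let $n=1$, let $Z_1$ be uniform on $[k]$, and let $W=Z_1$. Then $\tau=\log k$ and $\imath_{\mathrm c}=\log(k/N)$, where $N-1\sim\mathrm{Bin}(k-1,1/k)$. Since $\mathbb P[N\ge2]\ge1/2$, Jensen's inequality shows that (11) requires $\beta\le1-\log2/(2\log k)$.

### A. Average, PAC-Bayesian, and Single-Draw Comparisons

We process (10) and (11) by the method of [1].

**Corollary 1.** *Under the assumptions of Theorem 2, with probability at least $1-2\delta$,*

$$
\theta\Big(\imath_{\mathrm c}-\log\frac1\delta\Big)\le\tau\le\frac1\beta\Big(\imath_{\mathrm c}+2\log\frac1\delta\Big). \tag{14}
$$

*The same statement holds with $\imath_{\mathrm c}$ replaced by $D(P_{W|\tilde{\mathbf Z}\mathbf S}\|P_{W|\tilde{\mathbf Z}})$ and $\tau$ by $\mathbb E[\tau|\mathbf Z]$. On average,*

$$
\theta I(W;\mathbf S|\tilde{\mathbf Z})\le\mathbb E[\tau]\le I(W;\mathbf S|\tilde{\mathbf Z})/\beta .
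$$

*Proof:* Markov's inequality applied to (10) and (11) gives (14). For the second statement, first apply Jensen's inequality conditionally on $(\tilde{\mathbf Z},\mathbf S)$. For the third, apply it unconditionally. ∎

### B. Converses for Conditional $\alpha$-Mutual Information and Maximal Leakage

For $\alpha>1$, the conditional $\alpha$-mutual information used in [1] is

$$
I_\alpha=\frac1{\alpha-1}\log\mathbb E_{P_{\tilde{\mathbf Z}}}\Big[\Big(\mathbb E_{P_{W|\tilde{\mathbf Z}}}\big[(\mathbb E_{P_{\mathbf S}}e^{\alpha\imath_{\mathrm c}})^{1/\alpha}\big]\Big)^\alpha\Big].
$$

Its limit $I_\infty=\log\operatorname{ess\,sup}_{\tilde{\mathbf Z}}\mathbb E_{P_{W|\tilde{\mathbf Z}}}[\max_{\mathbf s}e^{\imath_{\mathrm c}}]$ is the conditional maximal leakage.

**Corollary 2.** *Let $\alpha\in(1,\infty]$ and $a=1-1/\alpha$. Under the assumptions of Theorem 2, with probability at least $1-\delta$,*

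$$
\beta\tau\le I_\alpha+\Big(2+\frac1a\Big)\log\frac1\delta .
$$

*Proof:* Let $f=e^{\imath_{\mathrm c}}$, so that $\mathbb E_{P_{\mathbf S}}f=1$. Hölder's inequality gives $\mathbb E_{P_{\mathbf S}}f^{1+a}\le\|f\|_{L^\alpha(P_{\mathbf S})}$. Averaging over $P_{W\tilde{\mathbf Z}}$ and using Jensen's inequality in $\tilde{\mathbf Z}$, we get $\mathbb E[e^{a\imath_{\mathrm c}}]\le e^{aI_\alpha}$. Set $1/s=2+1/a$. By Hölder's inequality and (11),

$$
\mathbb E[e^{s\beta\tau}]\le\big(\mathbb E[e^{(\beta\tau-\imath_{\mathrm c})/2}]\big)^{2s}\big(\mathbb E[e^{a\imath_{\mathrm c}}]\big)^{s/a}\le e^{sI_\alpha}.
$$

Markov's inequality completes the proof. ∎

Consider a deterministic algorithm, with $k=2$ and $x=3.6(I_\infty+3\log(1/\delta))$. With probability at least $1-\delta$, its training set contains a subset of at most $x/\log2$ samples with the following property. Retraining on this subset together with fresh data returns exactly the same hypothesis with probability at least $e^{-x}$.

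### C. Algorithms for Which the Two Settings Agree

An algorithm is $(\varepsilon,\delta_0)$-differentially private if $P_{W|\mathbf z}(B)\le e^\varepsilon P_{W|\mathbf z'}(B)+\delta_0$ for all measurable $B$ and all $\mathbf z,\mathbf z'$ that differ in one entry. When $\delta_0=0$, no trimming is needed.

**Corollary 3.** *Let $k=2$. For every $(\varepsilon,0)$-private algorithm, with probability at least $1-\delta$,*

$$
\imath(W,\mathbf Z)\le2\log_2(2+e^{\varepsilon/2})\Big(\imath_{\mathrm c}+2\log\frac1\delta\Big).
$$

*Proof:* Changing the entries in $J$ one at a time gives $P_{W|\mathbf z_J}\le e^{\varepsilon|J|}P_W$. Hence $f_\emptyset\le e^{\varepsilon|J|}f_J$ almost surely. The function $F=\min_Je^{\varepsilon|J|}f_J$ is $e^\varepsilon$-spread and equals $f_\emptyset=e^{\imath(W,\mathbf Z)}$ almost surely. Apply Theorem 1 and Markov's inequality. ∎

For a loss $\ell$ with values in $[0,1]$, the Gibbs posterior with density proportional to $\exp(-\lambda\sum_i\ell(w,Z_i))$ is $(2\lambda,0)$-private. Up to the confidence term, conditioning on a supersample therefore reduces its information density by a factor of at most $O(1+\lambda)$, in any dimension.

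## IV. Single-Draw Generalization Bounds

### A. A Necessary and Sufficient Condition

Suppose that an analyst chooses a test after seeing $W$ and runs it on $\mathbf Z$. Let $\mathcal E\subseteq\mathcal W\times\mathcal Z^n$ be the event that the test rejects. We say that $\mathcal E$ has *robust level* $e^{-x}$ if

$$
\mathsf E_J1_{\mathcal E}\le k^{|J|}e^{-x}\quad\text{everywhere, for all }J\subseteq[n].
$$

For $J=\emptyset$, this says that the test has level $e^{-x}$ for each fixed $w$. For general $J$, the level may grow by a factor $k$ for each sample that is fixed in advance. The condition does not involve the algorithm. Let

$$
\Omega(x)=\sup\{P_{W\mathbf Z}(\mathcal E):\mathcal E\text{ has robust level }e^{-x}\}
$$

be the largest false-rejection probability of such a test after selection.

**Theorem 3.** *Under the assumptions of Theorem 2, for all $x,t>0$,*

$$
\mathbb P\Big[\imath_{\mathrm c}>\frac x\theta+t\Big]-e^{-t}\;\le\;\Omega(x)\;\le\;\mathbb P[\imath_{\mathrm c}>\beta x-2t]+e^{-t}. \tag{15}
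$$

*Proof:* If $\mathcal E$ has robust level $e^{-x}$, then $F=e^x1_{\mathcal E}$ is $k$-spread. On $\mathcal E\cap\{\imath_{\mathrm c}\le\beta x-2t\}$, the integrand in (9) is at least $e^t$. This event thus has probability at most $e^{-t}$, which proves the upper bound.

For the lower bound, take $\mathcal E=\{F^\star\ge e^x\}$, with $F^\star$ as in (12). By Markov's inequality, $\mathcal E$ has robust level $e^{-x}$. Outside $\mathcal E$ we have $\tau<x$ almost surely. By (10),

$$
\mathbb P[\imath_{\mathrm c}>x/\theta+t,\ \tau<x]\le\mathbb P[\imath_{\mathrm c}-\tau/\theta>t]\le e^{-t}. \qquad∎
$$

For any sequence of problems and any scale $a_n\to\infty$, (15) gives

$$
\lim_{C\to\infty}\limsup_n\mathbb P[\imath_{\mathrm c}>Ca_n]=0
\iff
\lim_{C\to\infty}\limsup_n\Omega(Ca_n)=0 .
$$

As $k$ grows, the two thresholds in (15) agree to first order whenever $t=o(x)$.

### B. Non-Additive Statistics and Unbounded Losses

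The upper bound in (15) transfers concentration inequalities for a fixed hypothesis to the selected one. Let $L_{P_Z}(w)=\mathbb E[\ell(w,Z)]$ and $\mathrm{gen}(w,\mathbf z)=L_{P_Z}(w)-\frac1n\sum_i\ell(w,z_i)$.

**Corollary 4.** *Let $k=2$ and $\delta\in(0,1)$. Suppose that $\mathbb P[\imath_{\mathrm c}>\gamma]\le\delta$ for some $\gamma\ge0$, and set $x=3.6(\gamma+2\log(1/\delta))$.*

1. *Let $\varphi(w,\mathbf z)$ and $q(w)$ be measurable, with $\mathbb P[\varphi(w,\mathbf Z)>q(w)]\le e^{-x}$ for every fixed $w$. Suppose that replacing one sample changes $\varphi$ by at most $b$. Then, with probability at least $1-2\delta$,*
$$
\varphi(W,\mathbf Z)\le q(W)+\frac{bx}{\log2}.
$$
2. *Let $\ell\ge0$, and let $\ell(w,Z)$ be $\sigma$-sub-Gaussian for every $w$. Then, with probability at least $1-2\delta$,*
$$
\mathrm{gen}(W,\mathbf Z)\le\sqrt{\frac{2\sigma^2x}n}+\frac{L_{P_Z}(W)\,x}{n\log2}.
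$$

*Proof:* By (15) with $t=\log(1/\delta)$, it suffices to show that each failure event has robust level $e^{-x}$. The requirement is trivial when $|J|>x/\log2$, so let $|J|\le x/\log2$.

In the first case, redrawing the fixed samples changes $\varphi$ by at most $bx/\log2$. The failure probability with $w$ and $\mathbf z_J$ fixed is therefore at most $e^{-x}$.

In the second case, the fixed samples contribute at most $|J|L_{P_Z}(w)/n$ to the generalization error. By the sub-Gaussian tail bound, the other samples contribute more than $\sqrt{2\sigma^2x/n}$ with probability at most $e^{-x}$. ∎

The first bound preserves fast rates. If $q=O(x/n)$ and $b=O(1/n)$, it gives $O(x/n)$, whereas bounded differences alone give deviations of order $\sqrt{x/n}$. The second bound requires neither the bounded loss nor the uniform envelope assumed for the CMI setting in [1].

### C. Approximately Private Algorithms

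For $(\varepsilon,\delta_0)$-private algorithms, the max-information bound of [9] has a failure term of order $n\sqrt{\delta_0/\varepsilon}$. No bound for arbitrary events is possible once $\delta_0\ge1/n$, because the algorithm may then publish a sample. The conditional information density remains controlled in this regime.

**Theorem 4.** *Let $k=2$, and let the algorithm be $(\varepsilon,\delta_0)$-private with $\varepsilon\le1$. For every positive $y\ge16n\varepsilon^2$,*

$$
\mathbb P[\imath_{\mathrm c}>2y]\le4e^{-y}+\frac{11n\delta_0}y. \tag{16}
$$

*Consequently, for every positive $x\ge240n\varepsilon^2$,*

$$
\Omega(x)\le5e^{-x/15}+\frac{165n\delta_0}x. \tag{17}
$$

*Proof:* Gross's logarithmic Sobolev inequality for the uniform cube [17, Ch. 10] states that

$$
\mathrm{Ent}(g^2)\le\frac12\sum_i\mathbb E\big[(g(\mathbf S)-g(\mathbf S^i))^2\big].
$$

Here $\mathbf S^i$ is $\mathbf S$ with entry $i$ switched, and $\mathrm{Ent}(u)=\mathbb E[u\log u]-\mathbb E[u]\log\mathbb E[u]$.

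Fix $(w,\tilde{\mathbf z})$, let $f(\mathbf s)=e^{\imath_{\mathrm c}}$, and take $g=(\sqrt f-e^{y/2})_+$. Since $\mathbb E_{P_{\mathbf S}}f=1$, the support of $g$ has probability at most $e^{-y}$. By Jensen's inequality,

$$
\mathrm{Ent}(g^2)\ge y\,\mathbb E_{P_{\mathbf S}}[g^2]\ge\frac y4\,\mathbb E_{P_{\mathbf S}}\big[f1\{f>4e^y\}\big].
$$

Put $R_i=(f(\mathbf s)-e^\varepsilon f(\mathbf s^i))_+$. Then

$$
\sqrt{f(\mathbf s)}-\sqrt{f(\mathbf s^i)}\le(e^{\varepsilon/2}-1)\sqrt{f(\mathbf s^i)}+\sqrt{R_i}.
$$

The difference $g(\mathbf s)-g(\mathbf s^i)$ is positive only if $f(\mathbf s)>\max\{e^y,f(\mathbf s^i)\}$. Since $2(e^{\varepsilon/2}-1)^2\le\varepsilon^2$, it follows that

$$
(g(\mathbf s)-g(\mathbf s^i))_+^2\le\varepsilon^2f(\mathbf s)1\{f(\mathbf s)>e^y\}+2R_i .
$$

By symmetry, the right-hand side of Gross's inequality equals $\sum_i\mathbb E[(g(\mathbf S)-g(\mathbf S^i))_+^2]$. By privacy, $\mathbb E_{P_{W|\tilde{\mathbf Z}}}[R_i]\le\delta_0$ for every $\mathbf s$. Writing $\psi(y)=\mathbb P[\imath_{\mathrm c}>y]$ and averaging over $P_{W\tilde{\mathbf Z}}$, we obtain

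$$
\frac y4\,\psi(y+\log4)\le n\varepsilon^2\psi(y)+2n\delta_0 .
$$

For $y\ge16n\varepsilon^2$, this gives $\psi(y+\log4)\le\psi(y)/4+8n\delta_0/y$. Iterating $\lfloor y/\log4\rfloor$ times proves (16). To obtain (17), use (15) with $t=y=x/15$, noting that $x/3.6-2t\ge2y$. ∎

At $x=240n\varepsilon^2$, the last term of (17) is less than $\delta_0/\varepsilon^2$, which does not grow with $n$.

*Remark 2:* The order $n\delta_0/y$ in (16) cannot be improved. Let $P_Z$ be atomless, and let $m$ be a positive integer with $n\delta_0\le m\le n$. With probability $n\delta_0/m$, publish $m$ uniformly chosen samples and their indices. Otherwise publish nothing. This algorithm is $(0,\delta_0)$-private, and $\imath_{\mathrm c}=m\log2$ whenever it publishes.

## V. Conclusion

We have shown that the conditional information density of any algorithm is equivalent, draw by draw, to a quantity from the standard setting in which selected samples are set aside at a fixed price. The equivalence holds within absolute constants for pairs and becomes exact to first order for large supersamples. It gives the tail of the conditional information density an operational meaning: this tail determines the post-selection error of robust tests.

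The results have limits. Like the ordinary information density, $\tau$ depends on $P_Z$, so our converses do not produce distribution-free compression schemes. Necessity in Theorem 3 refers to the class of all robust tests, and a particular loss may generalize even when $\imath_{\mathrm c}$ is large. Finally, we have not determined the best constants for $k=2$.
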